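# Lyapunov methods in nonsmooth optimization: smooth descent functions and path differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a converse Lyapunov theorem for subgradient dynamics that assumes nothing about stationary points. A locally Lipschitz function on $\mathbb R^n$ is path differentiable if and only if each of its linear perturbations is a uniform limit of smooth functions that satisfy the descent inequality of a Moreau envelope, with errors tending to zero. Two further results follow from the construction. Every path differentiable function, and hence every regular function, becomes $C^1$ after a homeomorphic change of coordinates. For such functions, bounded runs of stochastic subgradient methods with slowly varying matrices converge in value and cluster only at stationary points. This needs no Sard-type hypothesis, provided the nonsummable step sizes decrease fast enough for the function at hand.

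## 1 Introduction

### 1.1 Background

The subgradient method and its quasi-Newton variants need not decrease the objective $f$ at each step. Teel [23] explained their convergence by means of a second function. Suppose $f$ is locally Lipschitz and regular, and that its only stationary points in some compact sublevel set are its minimizers. The set of minimizers is then asymptotically stable for the associated differential inclusion. The converse Lyapunov theorems of [12] and [24] supply a smooth *descent function* $V$, which decreases along every direction available to the algorithm.

That argument leaves three questions open. Which Lipschitz functions have descent functions? What survives when there are other stationary points? How close to $f$ can $V$ be? The last question matters because the stopping test and line search rule of [23, Section 4] rest on bounds comparing $V$ with $f$.

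Later convergence theory replaced regularity by a chain rule along curves [16], now called *path differentiability* [6]. The property goes back to [25] and [8]. It holds for regular functions, for differences of convex functions, and for locally Lipschitz functions definable in an o-minimal structure. Lipschitz continuity alone is not enough for convergence [14].

To conclude that all cluster points are stationary, this theory also assumes a Sard condition, namely that the stationary values have empty interior [2], [6], [16]. Without that condition, stationarity is known for the cluster points near which the method spends a positive fraction of its time [7]. Other cluster points can be nonstationary, and the values can fail to converge [20].

Smooth substitutes for $f$ are available in narrower classes. For weakly convex functions there is the Moreau envelope [15]. For definable functions there is a projection formula on strata [5], [18]. In polynomially bounded structures, refinements of that formula yield convergence of iterates [17] and rates [10].

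### 1.2 Contribution

For convex $f$, the Moreau envelope $V$ approximates $f$ and satisfies $\langle\nabla V(x),\xi\rangle\ge|\nabla V(x)|^2$ for every $\xi\in\partial f(x)$. We determine how far this phenomenon extends.

- **A characterization (Theorem 1).** Every path differentiable function has smooth approximations satisfying this inequality up to an arbitrarily small error, in every continuous metric. Conversely, if all linear perturbations of $f$ have such approximations, then $f$ is path differentiable. Two more conditions are equivalent: an approximate projection formula, and robustness of subgradient descent to errors for all linear perturbations of $f$.
- **A change of coordinates (Theorem 3).** Every path differentiable function is a $C^1$ function composed with a homeomorphism arbitrarily close to the identity. The stationary points of the two functions correspond exactly.
- **Convergence without a Sard condition (Theorem 4).** For path differentiable $f$, the Sard condition can be replaced by a condition on the step sizes. That condition depends only on $f$, and nonsummable sequences satisfying it always exist.

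The proofs are not constructive and give no explicit rates. Our matrices depend continuously on the state or vary slowly in time. We do not treat the set-valued matrix families of [23].

The common tool is a selection theorem for derivatives (Theorem 2). Classical smoothing [12], [13] places $\nabla V(x)$ near a convex set that *contains* $\partial f(x)$. We show that, under the chain rule, the set need only contain a Borel selection of $\partial f$.

The proof uses a separation argument of the kind found in Sullivan [22] and Vinter [26], together with Smirnov's decomposition theorem [21]. Related work includes smooth Lyapunov functions for cone fields [3], closed measures for subgradient sequences [7], and perturbations of Lipschitz maps on sets that curves do not see [1]. Changes of variable that produce $C^1$ functions were known for one variable [9] and for semialgebraic maps [19].

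Section 2 fixes notation. Section 3 proves the selection theorem, the characterization and the change of coordinates. Section 4 treats algorithms.

## 2 Definitions

**Smooth** means $C^\infty$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\|\cdot\|$ for the operator norm, and $\overline{\mathcal B}$ for the closed unit ball. The set $\mathcal P$ of positive definite matrices is regarded as an open subset of the symmetric $n\times n$ matrices, and $|p|_M^2:=\langle p,Mp\rangle$. A **curve** is a Lipschitz map on a compact interval.

A **tolerance** on an open set is a positive continuous function. Suppose a property of pairs $(x,\varepsilon)$ persists when $\varepsilon$ decreases, and holds near each point for some constant $\varepsilon>0$. A partition of unity then shows that it holds for some tolerance $\varepsilon(x)$.

Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $\partial f$ is its Clarke generalized gradient [11]. This map is upper semicontinuous with nonempty, compact, convex values. We fix a continuous function $L(x)$ bounding the norms of the elements of $\partial f(x+\overline{\mathcal B})$. The closed set $\mathcal S:=\{x:0\in\partial f(x)\}$ consists of the **stationary points**. The **tilts** of $f$ are the functions $f_v:=f-\langle v,\cdot\rangle$ with $v\in\mathbb R^n$. As in [23], we put

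$$\partial_\varepsilon f(x):=\overline{\rm co}\,\partial f(x+\varepsilon\overline{\mathcal B})+\varepsilon\overline{\mathcal B}.$$

By upper semicontinuity, for each $\bar x$ and $\eta>0$ there is $r>0$ such that

$$\partial_rf(x)\subseteq\partial f(\bar x)+\eta\overline{\mathcal B}\qquad\text{whenever }|x-\bar x|\le2r.\tag{1}$$

The function $f$ is **path differentiable** if, for every curve $\gamma$ and almost every $t$,

$$(f\circ\gamma)'(t)=\langle\xi,\dot\gamma(t)\rangle\qquad\forall\xi\in\partial f(\gamma(t)).\tag{2}$$

Tilts inherit this property.

Let $\xi_q(x)$ be the point of $\partial f(x)$ nearest to $q$. Since ${\rm dist}(q,\partial f(\cdot))$ is lower semicontinuous, $\xi_q$ has a Borel graph and is therefore Borel. The points $\xi_q(x)$ with $q\in\mathbb Q^n$ are dense in $\partial f(x)$. Hence the orthogonal projector $\Pi(x)$ onto $(\partial f(x)-\partial f(x))^\perp$ is Borel as well. The vector $\Pi(x)\xi$ is the same for all $\xi\in\partial f(x)$. If $f$ is path differentiable, every curve satisfies

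$$\Pi(\gamma(t))\dot\gamma(t)=\dot\gamma(t)\qquad\text{for almost all }t.\tag{3}$$

A **metric** is a continuous map $M:\mathbb R^n\to\mathcal P$. A smooth function $V$ is an **$\varepsilon$-descent function** for $f$ in the metric $M$ if, for all $x$ and all $\xi\in\partial f(x)$,

$$|V(x)-f(x)|\le\varepsilon,\qquad\nabla V(x)\in\partial_\varepsilon f(x),\qquad\langle\nabla V(x),M(x)\xi\rangle\ge|\nabla V(x)|^2_{M(x)}-\varepsilon.\tag{4}$$

Finally, $f$ has **robust descent** if, for each compact set $\mathcal K$ and each $c>0$, there is $\delta>0$ with the following property. For every $T>0$ and all sufficiently large $N$, every sequence $x_0,\dots,x_N$ in $\mathcal K$ with

$$x_{k+1}\in x_k-\tau\big(\partial f(x_k)+e_k\big),\qquad\tau=\frac TN,\qquad\frac1N\sum_{k<N}|e_k|^2\le\delta\tag{5}$$

satisfies $f(x_N)\le f(x_0)+cT$. Thus, once the steps are short, errors of small mean square cannot make the method climb at rate $c$. Note that $\delta$ does not depend on $T$.

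## 3 Smooth descent functions

**Theorem 1** *For a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$, the following are equivalent.*

*(a) $f$ is path differentiable.*

*(b) Every tilt of $f$ has an $\varepsilon$-descent function, for every $\varepsilon>0$ and in every metric.*

*(c) For every $\varepsilon>0$ there are smooth maps $V:\mathbb R^n\to\mathbb R$ and $\Phi:\mathbb R^n\to\mathbb R^n$ such that, for all $x$ and all $\xi\in\partial f(x)$,*

$$|V(x)-f(x)|\le\varepsilon,\quad|\Phi(x)-x|\le\varepsilon,\quad\|D\Phi(x)\|\le1+\varepsilon,\quad|D\Phi(x)^T\xi-\nabla V(x)|\le\varepsilon.$$

*(d) Every tilt of $f$ has robust descent.*

**Remark 3.1** By (1) and (4), as $\varepsilon\to0$ the gradient $\nabla V(x)$ converges at *every* $x$ to the element of $\partial f(x)$ of least $M(x)$-norm. Symmetric mollification does not achieve this, as $\max\{2x,-x\}$ shows at the origin. In (c), the matrix $D\Phi^T$ takes the place of the projection onto a stratum in [5], although no stratification is assumed. ■

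**Remark 3.2** The last $\varepsilon$ in (4) cannot be removed. Whitney [27] constructed $f\in C^1(\mathbb R^2)$ that is nonconstant on a connected set of stationary points. Without that $\varepsilon$, the gradient of $V$ would vanish on this set. Sard's theorem would then make $V$ constant there, so $V$ could not approximate $f$.

Nor does the bare existence of a descent function imply (a). When $n=1$, the map $\partial f$ has constant sign on each component of $\mathbb R\setminus\mathcal S$. So every locally Lipschitz $f$ has a smooth $V$ with $V'(x)\xi>0$ for all $x\notin\mathcal S$ and $\xi\in\partial f(x)$. ■

### 3.1 A selection theorem for derivatives

We use the following consequence of [21, Theorems A and C]. The curves stay in $\mathcal K$ because the decompositions in [21] involve no cancellation.

**Lemma 1 (Smirnov)** *Let $\mu$ be a finite $\mathbb R^n$-valued Borel measure supported in a compact set $\mathcal K$. Suppose its distributional divergence in $\mathbb R^n$ is a finite signed measure. Then there is a finite positive measure $\pi$ on curves $\gamma:[0,1]\to\mathcal K$, under which length is integrable, such that every bounded Borel vector field $\phi$ satisfies*

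$$\int\langle\phi,d\mu\rangle=\int\!\!\int_0^1\langle\phi(\gamma(t)),\dot\gamma(t)\rangle\,dt\,d\pi(\gamma).$$

**Theorem 2** *Let $\Omega\subseteq\mathbb R^n$ be open and let $F:\Omega\to\mathbb R^m$ be locally Lipschitz. Suppose that*

1. *$J:\Omega\to\mathbb R^{m\times n}$ is Borel and locally bounded, and $(F\circ\gamma)'=J(\gamma)\dot\gamma$ almost everywhere for every curve $\gamma$ in $\Omega$;*
2. *for each $x\in\Omega$, the set $A(x)\subseteq\mathbb R^{m\times n}$ is convex and contains $J(x)$;*
3. *for each matrix $P$, the set $\{x\in\Omega:P\in A(x)\}$ is open.*

*Then, for each tolerance $\varepsilon$ on $\Omega$, there is a smooth map $G:\Omega\to\mathbb R^m$ with*

$$|G(x)-F(x)|\le\varepsilon(x),\qquad DG(x)\in A(x)+\varepsilon(x)\overline{\mathcal B}\qquad\forall x\in\Omega.\tag{6}$$

**Proof.** We first obtain (6) on a closed ball $\mathcal K\subset\Omega$, with a constant $\delta>0$ in place of $\varepsilon$. Let $\Sigma$ be the convex set of continuous maps $P$ on $\mathcal K$ such that $P(x)\in A(x)$ for all $x$.

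*Step 1: for each finite Borel measure $\lambda$ on $\mathcal K$, the map $J$ lies in the $L^1(\lambda)$ closure of $\Sigma$.* Given $\eta>0$, Lusin's theorem provides a compact set $\mathcal K_0\subseteq\mathcal K$ such that $\lambda(\mathcal K\setminus\mathcal K_0)\le\eta$ and $J|_{\mathcal K_0}$ is continuous. Each $x\in\mathcal K$ has a neighborhood $U_x$ such that

$$J(x)\in A(y)\quad\forall y\in U_x,\qquad|J(x)-J(y)|\le\eta\quad\forall y\in U_x\cap\mathcal K_0.$$

For $x\notin\mathcal K_0$ we take $U_x$ disjoint from $\mathcal K_0$. Let $\{\chi_i\}$ be a partition of unity subordinate to a finite subcover $\{U_{x_i}\}$. Then $P:=\sum_i\chi_iJ(x_i)$ belongs to $\Sigma$, and

$$\int|P-J|\,d\lambda\le\eta\lambda(\mathcal K)+2\eta\sup_{\mathcal K}|J|.$$

In particular, $\Sigma$ is nonempty.

*Step 2: separation.* Give $C(\mathcal K;\mathbb R^m)\times C(\mathcal K;\mathbb R^{m\times n})$ the maximum of the two supremum norms. Let $O$ be the open $\delta$-neighborhood of $\{F\}\times\Sigma$. Let $Z$ be the subspace of pairs $(G,DG)$ with $G$ smooth on $\mathbb R^n$. We must show that $O$ meets $Z$.

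Suppose it does not. By the Hahn–Banach theorem, some nonzero continuous linear functional $\ell$ vanishes on $Z$ and is positive on $O$. Hence $\ell(F,P)\ge\delta\|\ell\|$ for all $P\in\Sigma$. By the Riesz theorem there are finite measures on $\mathcal K$ with

$$\ell(u,P)=\sum_{i=1}^m\Big(\int u_i\,d\nu_i+\int\langle P_i,d\mu_i\rangle\Big),$$

where $P_i$ is the $i$th row of $P$. This formula extends $\ell$ to bounded Borel pairs. Step 1 with $\lambda=\sum_i|\mu_i|$ gives

$$\ell(F,J)\ge\delta\|\ell\|>0.\tag{7}$$

Since $\ell$ vanishes on $Z$, we have ${\rm div}\,\mu_i=\nu_i$ in $\mathbb R^n$. Let $\pi_i$ be given by Lemma 1. For every smooth scalar function $g$,

$$-\int g\,d\nu_i=\int\langle\nabla g,d\mu_i\rangle=\int\big(g(\gamma(1))-g(\gamma(0))\big)\,d\pi_i.$$

By uniform approximation, the two outer expressions also agree for $g=F_i$. Hypothesis 1 and Lemma 1 now give

$$-\int F_i\,d\nu_i=\int\!\!\int_0^1\langle J_i(\gamma),\dot\gamma\rangle\,dt\,d\pi_i=\int\langle J_i,d\mu_i\rangle.$$

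Thus $\ell(F,J)=0$, which contradicts (7).

*Step 3: gluing.* Take a locally finite smooth partition of unity $\{\chi_i\}_{i\ge1}$ on $\Omega$, with supports in closed balls $\mathcal K_i\subset\Omega$. Choose $\delta_i>0$ with

$$\delta_i\big(1+\max|\nabla\chi_i|\big)\le2^{-i}\min_{\mathcal K_i}\varepsilon,$$

and let $G_i$ satisfy (6) on $\mathcal K_i$ with the constant $\delta_i$. Put $G:=\sum_i\chi_iG_i$. Because $\sum_i\nabla\chi_i=0$,

$$DG=\sum_i\chi_iDG_i+\sum_i(G_i-F)\nabla\chi_i^T.$$

Convexity of $A(x)$ yields (6). ■

### 3.2 From the chain rule to descent functions

We allow the metric to depend on an extra variable $u\in\mathbb R^l$, where $l\ge0$. In Section 4 this variable will be the quasi-Newton matrix itself.

**Proposition 1** *Let $\Omega\subseteq\mathbb R^n\times\mathbb R^l$ be open, with points $z=(x,u)$. Suppose (2) holds along the $x$-component of every curve in $\Omega$. Let $M:\Omega\to\mathcal P$ be continuous and let $\varepsilon$ be a tolerance. Then there is a smooth $V:\Omega\to\mathbb R$ such that, at each $z\in\Omega$ and for all $\xi\in\partial f(x)$,*

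$$|V-f(x)|\le\varepsilon,\quad|\nabla_uV|\le\varepsilon,\quad\nabla_xV\in\partial_\varepsilon f(x),\quad\langle\nabla_xV,M\xi\rangle\ge|\nabla_xV|_M^2-\varepsilon.\tag{8}$$

**Proof.** We may assume $\varepsilon\le1$. Let $m(z)$ minimize $|\xi|_{M(z)}$ over $\partial f(x)$. This map is locally bounded, and it is Borel for the same reason as $\xi_q$. Optimality gives $\langle m,M(\xi-m)\rangle\ge0$ for all $\xi\in\partial f(x)$.

Take $F(z)=f(x)$ and $J(z)=(m(z),0)$. Let $A(z)$ consist of the vectors $(p,0)$ such that

$$p\in{\rm co}\bigcup_{|y-x|<\varepsilon(z)}\partial f(y),\qquad\langle p,M(z)(\xi-p)\rangle>-\frac{\varepsilon(z)}2\quad\forall\xi\in\partial f(x).$$

This set contains $J(z)$. It is convex because the inner product is concave in $p$. For fixed $p$, the first condition is open in $z$ because it involves finitely many points $y$. The second is open by upper semicontinuity of $\partial f$.

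Apply Theorem 2 with the tolerance $\varepsilon':=\varepsilon/(2+2\|M\|(3L+1))$. We obtain $V$ with $|V-f|\le\varepsilon'$, $|\nabla_uV|\le\varepsilon'$ and $\nabla_xV=p+r$, where $(p,0)\in A(z)$ and $|r|\le\varepsilon'$. Replacing $p$ by $p+r$ changes $\langle p,M(\xi-p)\rangle$ by $\langle r,M(\xi-2p-r)\rangle$. The modulus of this change is at most $\varepsilon'\|M\|(3L+1)\le\varepsilon/2$, which proves (8). ■

Away from stationary points the additive error can be absorbed.

**Corollary 1** *Let $f$ be path differentiable, let $M$ be a metric, let $\theta\in(0,1)$, and let $\varepsilon$ be a tolerance on $\mathbb R^n\setminus\mathcal S$. Then there is a smooth $V$ on $\mathbb R^n\setminus\mathcal S$ with $|V-f|\le\varepsilon$ and*

$$\langle\nabla V(x),M(x)\xi\rangle\ge\theta|\nabla V(x)|^2_{M(x)}>0\qquad\forall x\notin\mathcal S,\ \xi\in\partial f(x).$$

**Proof.** By (1), there is a tolerance $\rho$ on $\mathbb R^n\setminus\mathcal S$ such that $|p|^2_{M(x)}\ge\rho(x)$ for all $p\in\partial_{\rho(x)}f(x)$. Use Proposition 1 with $l=0$ and the tolerance $\min\{\varepsilon,(1-\theta)\rho\}$. ■

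### 3.3 Proof of Theorem 1

**(a) implies (b).** Apply Proposition 1 to $f_v$ with $l=0$ and $\Omega=\mathbb R^n$.

**(b) implies (d).** Fix $v$, $\mathcal K$ and $c$, and set $\delta=c$. Given $T$, choose $\varepsilon$ with $(2+T)\varepsilon\le cT/4$. Let $V$ be an $\varepsilon$-descent function for $f_v$ in the metric $I$. Let $\Lambda$ bound its Hessian on ${\rm co}\,\mathcal K$, and let $B$ bound $\partial f_v$ on $\mathcal K$.

Since $-|p|^2-\langle p,e\rangle\le|e|^2/4$, Taylor's formula shows that a sequence satisfying (5) for $f_v$ obeys

$$V(x_{k+1})-V(x_k)\le\tau\big(\varepsilon+\tfrac14|e_k|^2\big)+\Lambda\tau^2\big(B^2+|e_k|^2\big).$$

Summing gives

$$f_v(x_N)-f_v(x_0)\le(2+T)\varepsilon+\frac{cT}4+\Lambda\tau T(B^2+c).$$

The right-hand side is at most $cT$ for large $N$.

**(d) implies (a).** Suppose (2) fails for a curve $\gamma$. After reversing time if necessary, there is a non-null set of times at which both derivatives exist and $(f\circ\gamma)'>\langle\xi,\dot\gamma\rangle$ for some $\xi\in\partial f(\gamma)$.

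Put $d_q(t):={\rm dist}(q,\partial f(\gamma(t)))$. Choose one of these times, in the interior of the interval, that is a Lebesgue point of $\dot\gamma$ and of every $d_q$ with $q\in\mathbb Q^n$. Because $|d_q-d_{q'}|\le|q-q'|$, it is a Lebesgue point of $d_q$ for every $q\in\mathbb R^n$. Call this time $0$, call the offending subgradient $\bar\xi$, and set

$$w:=\dot\gamma(0),\qquad a:=(f\circ\gamma)'(0)-\langle\bar\xi,w\rangle>0.$$

Slowing the curve down multiplies $w$ and $a$ by the same factor, so we may assume $|w|^2\le a/2$.

Let $v:=\bar\xi+w$ and $c:=a/4$, and let $\mathcal K$ be the image of $\gamma$. Then $(f_v\circ\gamma)'(0)=a-|w|^2\ge2c$. Hence

$$f_v(\gamma(T))-f_v(\gamma(0))>cT\qquad\text{for all small }T>0.\tag{9}$$

Given such a $T$ and any $N$, put $\tau=T/N$. By averaging over $s$, we can choose $s\in[0,\tau)$ with

$$\frac1N\sum_{k<N}d_{\bar\xi}(s+k\tau)\le\frac1T\int_0^Td_{\bar\xi}.$$

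Let $x_k:=\gamma(s+k\tau)$, and let $\xi_k$ be the point of $\partial f(x_k)$ nearest to $\bar\xi$. Define $e_k$ by $x_{k+1}=x_k-\tau(\xi_k-v+e_k)$. Since $\bar\xi-v=-w$,

$$|e_k|\le\Big|\frac{x_{k+1}-x_k}\tau-w\Big|+d_{\bar\xi}(s+k\tau).$$

These errors have a bound $B$ that is independent of $T$ and $N$. Therefore

$$\frac1N\sum_{k<N}|e_k|^2\le\frac BT\Big(\int_0^{2T}|\dot\gamma-w|+\int_0^Td_{\bar\xi}\Big).$$

The right-hand side does not depend on $N$. It tends to zero with $T$, because $0$ is a Lebesgue point and $d_{\bar\xi}(0)=0$.

Given any $\delta>0$, fix $T$ so small that this bound is below $\delta$ and (9) holds. As $N\to\infty$, we have $x_0\to\gamma(0)$ and $x_N\to\gamma(T)$. So $f_v(x_N)>f_v(x_0)+cT$ for all large $N$, and $f_v$ does not have robust descent.

**(a) implies (c).** Take $F(x)=(f(x),x)$. Let $J(x)$ have first row $\Pi(x)\xi$, where $\xi\in\partial f(x)$, and remaining block $\Pi(x)$. Hypothesis 1 of Theorem 2 follows from (2) and (3). Hypotheses 2 and 3 hold for

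$$A(x):=\big\{(p,P):\|P\|\le1,\ \ |P^T\xi-p|<\varepsilon/2\ \ \forall\xi\in\partial f(x)\big\}.$$

Theorem 2 with the tolerance $\varepsilon/(2L+2)$ gives the pair $(V,\Phi)$.

**(c) implies (a).** Let $(V_j,\Phi_j)$ correspond to $\varepsilon=1/j$, and let $\gamma$ be a curve. The curves $\Phi_j\circ\gamma$ converge uniformly to $\gamma$ and have a common Lipschitz constant. Their derivatives therefore converge to $\dot\gamma$ weak-$*$ in $L^\infty$. For $q\in\mathbb Q^n$ and $s<t$,

$$\int_s^t\langle\xi_q(\gamma),(\Phi_j\circ\gamma)'\rangle=V_j(\gamma(t))-V_j(\gamma(s))+O(1/j).$$

In the limit, $\int_s^t\langle\xi_q(\gamma),\dot\gamma\rangle=f(\gamma(t))-f(\gamma(s))$. Differentiating in $t$ and using the density of the countable family $\{\xi_q\}$ gives (2). ■

### 3.4 A change of coordinates

**Theorem 3** *Let $f:\mathbb R^n\to\mathbb R$ be path differentiable and let $\varepsilon>0$. There is a homeomorphism $H$ of $\mathbb R^n$ with $|H(x)-x|\le\varepsilon$ such that $g:=f\circ H$ is $C^1$ and*

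$$\nabla g(x)=0\iff0\in\partial f(H(x)).$$

*Moreover, $g$ is smooth wherever $\nabla g\ne0$.*

**Remark 3.3** The theorem fails for general Lipschitz functions. Let $C\subset\mathbb R$ be a Cantor set of positive measure and let $f(x)={\rm dist}(x,C)+x/2$. Local maxima of $f$ accumulate at every point of $C$. If $f\circ H$ were $C^1$ for a homeomorphism $H$, its derivative would vanish on $H^{-1}(C)$. Its critical values would then include $C/2$, contradicting Sard's theorem in one variable. ■

**Proof.** We use twice that a continuous injective map of $\mathbb R^n$ at bounded distance from the identity is a homeomorphism. Such a map is proper, and it is onto by Brouwer's theorem. We may assume $\varepsilon\le1$.

*Step 1: stretching space at the stationary set.* If $\mathcal S$ is empty, let $\Psi$ be the identity, put $h=f$ and $\Omega=\mathbb R^n$, and go to Step 2. Otherwise, fix $k\ge1$ and put $a_k:=2^{-k-3}$. Take

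$$F=0\in\mathbb R^n,\qquad J(y)=k^2L(y)^2\big(I-\Pi(y)\big).$$

By (3), hypothesis 1 of Theorem 2 holds. For $y\notin\mathcal S$, let $A(y)$ consist of the matrices $P$ with $\langle Pw,w\rangle>-a_k$ for all unit vectors $w$. For $y\in\mathcal S$, require the stronger condition

$$\langle Pw,w\rangle>k^2\langle\xi,w\rangle^2-a_k\qquad\forall\,|w|=1,\ \xi\in\partial f(y).$$

These sets are convex. Hypothesis 3 holds because $\mathcal S$ is closed and $\partial f$ is upper semicontinuous. If $y\in\mathcal S$, then $\Pi(y)\xi=0$ for all $\xi\in\partial f(y)$, and so

$$\langle\xi,w\rangle^2\le L(y)^2\langle(I-\Pi(y))w,w\rangle.$$

Thus $J(y)\in A(y)$ for every $y$.

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $\mathcal S$, and zero where ${\rm dist}(y,\mathcal S)\ge1/k$. Let $G$ be given by Theorem 2 with the tolerance $a_k\varepsilon/(1+|\nabla\chi|)$, and put $\Psi_k:=\chi G$. Then $|\Psi_k|\le a_k\varepsilon$, and $\langle D\Psi_kw,w\rangle\ge-2a_k|w|^2$ everywhere. Furthermore, on some open set $U_k\supseteq\mathcal S$,

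$$\langle D\Psi_k(y)w,w\rangle\ge k^2\langle\xi,w\rangle^2-4a_k|w|^2\qquad\forall w\in\mathbb R^n,\ \xi\in\partial f(y).\tag{10}$$

Indeed, (10) holds on $\mathcal S$ with $2a_k$ in place of $4a_k$, and upper semicontinuity extends it to a neighborhood.

Define $\Psi(y):=y+\sum_k\Psi_k(y)$. This map is continuous and lies within $\varepsilon/2$ of the identity. Since $\sum_k4a_k=1/2$, integration along segments gives

$$\langle\Psi(y')-\Psi(y),y'-y\rangle\ge\tfrac12|y'-y|^2.$$

So $\Psi$ is a homeomorphism with a Lipschitz inverse. Off $\mathcal S$ the sum is locally finite, and $\Psi$ is a smooth diffeomorphism from $\mathbb R^n\setminus\mathcal S$ onto $\Omega:=\mathbb R^n\setminus\Psi(\mathcal S)$.

Now let $y$ and $y'$ lie in a ball contained in $U_k$, and put $w=y'-y$. By (10), (2) and Jensen's inequality,

$$\langle\Psi(y')-\Psi(y),w\rangle\ge\tfrac12|w|^2+k^2\big(f(y')-f(y)\big)^2\ge k|w|\,|f(y')-f(y)|.$$

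Hence $|f(y')-f(y)|\le|\Psi(y')-\Psi(y)|/k$. As $k$ is arbitrary, the locally Lipschitz function $h:=f\circ\Psi^{-1}$ satisfies

$$\partial h(x)=\{0\}\qquad\forall x\in\Psi(\mathcal S).\tag{11}$$

For $y\notin\mathcal S$ we have $\partial h(\Psi(y))=D\Psi(y)^{-T}\partial f(y)$. Therefore $h$ has no stationary point in $\Omega$ and obeys the chain rule along curves in $\Omega$.

*Step 2: straightening the remaining level sets.* Let $d(x):=\min\{\varepsilon,{\rm dist}(x,\Psi(\mathcal S))\}$. A partition of unity gives a smooth vector field $X$ on $\Omega$ with $|X|\le d/4$ and $\langle\zeta,X(x)\rangle>0$ for all $\zeta\in\partial h(x)$.

Since $d$ is $1$-Lipschitz, Gronwall's inequality shows that the flow $\varphi_t$ of $X$ is complete in $\Omega$. It also shows that $|\varphi_t(x)-x|\le d(x)/2$ for $|t|\le1$. The function $h$ increases strictly along this flow.

Using (1) for $h$, choose a tolerance $\rho\le d^2$ on $\Omega$ such that

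$$h(\varphi_{-1}(x))<h(x)-\rho(x),\qquad h(x)+\rho(x)<h(\varphi_1(x)),$$

and such that $\langle p,X(x)\rangle>0$ for all $p\in\partial_{\rho(x)}h(x)$. Proposition 1, applied to $h$, gives a smooth $g$ on $\Omega$ with $|g-h|\le\rho$ and $\nabla g\in\partial_\rho h$. In particular, $\nabla g\neq0$ on $\Omega$ and $g$ increases strictly along the flow.

Extend $g$ by $g=h$ on $\Psi(\mathcal S)$. By (11) and $|g-h|\le d^2$, it has derivative zero at each point of $\Psi(\mathcal S)$. By (1) and (11), $\nabla g(x)\to0$ as $x\in\Omega$ approaches such a point. Hence $g$ is $C^1$, and its set of stationary points is $\Psi(\mathcal S)$.

For $x\in\Omega$ there is a unique $t(x)\in(-1,1)$ with $h(\varphi_{t(x)}(x))=g(x)$. Uniqueness makes $t(\cdot)$ continuous. Put $\Theta(x):=\varphi_{t(x)}(x)$ on $\Omega$ and $\Theta(x):=x$ elsewhere.

We have $|\Theta(x)-x|\le d(x)/2$, so $\Theta$ is continuous on $\mathbb R^n$. It is injective, because it maps each orbit into itself and $h\circ\Theta=g$ is injective on each orbit. Thus $\Theta$ is a homeomorphism, and $H:=\Psi^{-1}\circ\Theta$ has the stated properties. ■

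## 4 Minimization algorithms

**Core algorithm:** *For a constant $\beta\ge1$, step sizes $\tau_k>0$ and errors $e_k$, let*

$$x_{k+1}=x_k-\tau_kM_k(\xi_k+e_k),\qquad\xi_k\in\partial f(x_k),$$

*where the matrices $M_k\in\mathcal P$ are generated by any rule such that*

$$\beta^{-1}I\preceq M_k\preceq\beta I,\qquad|M_{k+1}-M_k|\le\beta\tau_k.$$

Suppose $f$ is path differentiable. Apply Proposition 1 on $\mathbb R^n\times\mathcal P$, with $u=M$ and a constant $\varepsilon$. Write $z_k=(x_k,M_k)$ and $p_k=\nabla_xV(z_k)\in\partial_\varepsilon f(x_k)$. If $\Lambda$ bounds the Hessian of $V$ on the segment from $z_k$ to $z_{k+1}$, then (8) and Taylor's formula give

$$\begin{aligned}V(z_{k+1})-V(z_k)\le{}&-\tau_k|p_k|^2_{M_k}-\tau_k\langle p_k,M_ke_k\rangle+(1+\beta)\varepsilon\tau_k\\&+\tfrac12\Lambda\beta^2\tau_k^2\big(1+|\xi_k+e_k|^2\big).\end{aligned}\tag{12}$$

### 4.1 Convergence and stopping conditions

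**Assumption 1** *For a filtration $\{\mathcal F_k\}$, the pair $(x_k,M_k)$ is $\mathcal F_k$-measurable and $e_k=b_k+w_k$. The bias satisfies $\sum_k\tau_k|b_k|^2<\infty$ almost surely. The noise $w_k$ is $\mathcal F_{k+1}$-measurable, with $\mathbb E[w_k\mid\mathcal F_k]=0$ and $\mathbb E[|w_k|^2\mid\mathcal F_k]\le\sigma^2$ for some constant $\sigma$.*

**Theorem 4** *For every path differentiable $f$ there is a nondecreasing function $\omega:(0,\infty)\to(0,1]$, depending only on $f$ and with $\omega(0^+)=0$, such that the following holds. Let the core algorithm satisfy Assumption 1 and use deterministic, nonincreasing step sizes with*

$$\sum_k\tau_k=\infty,\qquad\sum_k\tau_k\,\omega(\tau_k)<\infty.\tag{13}$$

*Then, almost surely on the event that $\{x_k\}$ is bounded, $f(x_k)$ converges and every cluster point of $\{x_k\}$ is stationary. Nonincreasing step sizes satisfying (13) always exist.*

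**Remark 4.1** By the examples in [20], the second condition in (13) cannot be weakened to $\tau_k\to0$, even with $M_k=I$ and $e_k=0$. The last paragraph of the proof below follows the usual argument for smooth functions (cf. [4]). ■

**Proof.** For $j\ge1$, let $V_j$ be the function above with $\varepsilon=2^{-j}$. Let $\Lambda_j\ge1$ bound its Hessian on the compact convex set

$$\mathcal K_j:=\{(x,M):|x|\le j,\ j^{-1}I\preceq M\preceq jI\}.$$

Choose a strictly decreasing sequence with $0<t_j\le2^{-j}/\Lambda_j$. Put $\omega=2^{-j}$ on $(t_{j+1},t_j]$ and $\omega=1$ on $(t_1,\infty)$. Using the step $t_j$ for $\lceil1/t_j\rceil$ iterations, for $j=1,2,\dots$ in turn, satisfies (13).

Now take any step sizes as in the theorem. They tend to zero. After discarding finitely many terms, define $j(k)$ by $\tau_k\in(t_{j(k)+1},t_{j(k)}]$. Then $j(k)$ is nondecreasing and unbounded, and

$$\tau_k\le\Lambda_{j(k)}\tau_k\le2^{-j(k)}=\omega(\tau_k).$$

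In particular, $\sum_k\tau_k^2<\infty$. Put $U_k:=V_{j(k)}(z_k)$ and $p_k:=\nabla_xV_{j(k)}(z_k)$.

Almost surely, for every integer $R$, the three series

$$\sum_k\tau_k\omega(\tau_k)|w_k|^2,\qquad\sum_k\tau_kM_kw_k,\qquad\sum_k\tau_k\mathbf 1_{\{|x_k|\le R\}}\langle p_k,M_kw_k\rangle$$

converge. The first has finite expectation. The other two are martingales bounded in $L^2$, where for the third we use $p_k\in\partial_1f(x_k)$.

Fix such an outcome for which $\{x_k\}$ is bounded and $\sum_k\tau_k|b_k|^2<\infty$. For large $k$, both $z_k$ and $z_{k+1}$ lie in $\mathcal K_{j(k)}$. Combine (12) with $-\langle p,Mb\rangle\le\frac12|p|_M^2+\frac12|b|_M^2$. For some constant $C$ and all large $k$, we obtain

$$U_{k+1}-U_k+\tfrac12\tau_k|p_k|_{M_k}^2\le r_k,$$

where

$$r_k:=-\tau_k\langle p_k,M_kw_k\rangle+C\tau_k|b_k|^2+C\tau_k\omega(\tau_k)(1+|w_k|^2)+2^{1-j(k)}\mathbf 1_{\{j(k+1)\ne j(k)\}}.$$

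The last term is the cost of passing from $V_{j(k)}$ to $V_{j(k+1)}$, both of which lie within $2^{-j(k)}$ of $f$. Each value of $j$ is left at most once, so $\sum_kr_k$ converges.

The sequence $U_k-\s_{i<k}r_i$ is eventually nonincreasing and is bounded below. Hence $U_k$ converges and $\sum_k\tau_k|p_k|^2<\infty$. Since $|U_k-f(x_k)|\to0$, the values $f(x_k)$ converge.

Suppose $\bar x$ is a nonstationary cluster point. By (1), there is $r>0$ such that $|p_k|\ge r$ for all large $k$ in $\mathcal I:=\{k:|x_k-\bar x|\le2r\}$. Thus $\sum_{k\in\mathcal I}\tau_k<\infty$. The Cauchy–Schwarz inequality then gives $\sum_{k\in\mathcal I}\tau_k|M_k(\xi_k+b_k)|<\infty$. Choose $k_0$ with $|x_{k_0}-\bar x|\le r$, so large that

$$\sum_{k\in\mathcal I,\,k\ge k_0}\tau_k|M_k(\xi_k+b_k)|+\sup_{N\ge k_0}\Big|\sum_{k=k_0}^N\tau_kM_kw_k\Big|\le r.$$

By induction, every $k\ge k_0$ belongs to $\mathcal I$. This contradicts $\sum_k\tau_k=\infty$. ■

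Because $V$ is uniformly close to $f$, a stall in the observed values indicates approximate stationarity. The next result is a counterpart of [23, Proposition 2] that allows arbitrary stationary sets.

**Proposition 2** *Let $f$ be path differentiable, let $\mathcal K$ be compact, and let $\beta\ge1$ and $\eta>0$. There is $\tau^*>0$ with the following property. Suppose the core algorithm, with zero errors and steps at most $\tau^*$, produces $x_k,\dots,x_{k+\ell}\in\mathcal K$ with $\sum_{i=k}^{k+\ell-1}\tau_i\ge\eta$ and $f(x_{k+\ell})\ge f(x_k)$. Then $0\in\partial_\eta f(x_i)$ for some $k\le i<k+\ell$.*

**Proof.** Sum (12) and divide by $\sum_i\tau_i$. With $C$ depending only on $f$, $\mathcal K$ and $\beta$, we get

$$\beta^{-1}\min_i|p_i|^2\le2\varepsilon/\eta+(1+\beta)\varepsilon+C\Lambda\tau^*.$$

Choose first $\varepsilon\le\eta/2$ and then $\tau^*$ small enough to force $\min_i|p_i|\le\eta/2$. The claim follows from $p_i\in\partial_\varepsilon f(x_i)$. ■

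### 4.2 Line searches

Let $f$ be path differentiable, with a global minimizer $x^*$ as its only stationary point, and fix a metric. For $\eta\in(0,1)$, apply Corollary 1 with the tolerance $\eta(f-f(x^*))$. After subtracting a constant, we obtain a strict descent function, smooth off $x^*$, with

$$(1-\eta)\big(f(x)-f(x^*)\big)\le V(x)\le(1+\eta)\big(f(x)-f(x^*)\big).$$

The function $\alpha_2^{-1}\circ\alpha_1$ that governs the acceptance of long steps in [23, Section 4.2] can therefore be taken to be $s\mapsto\frac{1-\eta}{1+\eta}s$. So for any fixed factor below one, however close to one, there is a descent function that does not increase on any step reducing the optimality gap by that factor.

## 5 Conclusion

Path differentiability was introduced as a sufficient condition for descent. Theorem 1 shows that it is also necessary once descent is required to be robust to errors for every tilt. It is also exactly the condition under which every tilt has smooth approximate descent functions.

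The proofs of Theorems 1 and 4 use only that $\partial f$ is upper semicontinuous with nonempty, compact, convex values. They therefore apply to the convexified conservative fields that model automatic differentiation [6], with stationarity understood relative to the field. Bounding the modulus $\omega$ for particular classes of functions would turn (13) into an explicit step size rule.
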